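# A SHARP SMOOTHING EXPONENT FOR AN UNCORRECTED VARIABLE METRIC ALGORITHM FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second order correction is removed from the smoothing algorithm of Zhu, Fang and Zhang for mathematical programs with equilibrium constraints, and the smoothing parameter is tied to the KKT residual $r$ by $\mu=\theta r^\gamma$, $\gamma>1$. Under boundedness, nondegeneracy, linear independence, second order sufficiency and a projected Dennis–Moré condition, superlinear convergence is guaranteed if and only if $\gamma<2$. For $\gamma=2$, with the slack variables eliminated, there are two-variable problems on which every ratio of successive errors is as close to one as we please. This occurs from an open set of starting points, with the exact Hessian at the solution, and for Armijo, Wolfe and exact line searches on $[0,1]$.

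2020 Mathematics Subject Classification: 90C30, 90C33, 65K05.

Keywords and phrases: mathematical program with equilibrium constraints, variable metric algorithm, smoothing parameter, Maratos effect, lower bound.

## 1. Introduction

This paper concerns the mathematical program with equilibrium constraints (MPEC)

$$\min f(x,y)\quad\text{s.t.}\quad 0\le F(x,y)\perp y\ge0, \tag{1.1}$$

where $f:R^{n+m}\to R$ and $F:R^{n+m}\to R^m$. Smoothing SQP methods [5, 8] replace the constraints by equations depending on a parameter $\mu>0$, which is driven to zero.

Zhu, Fang and Zhang [15] gave such a method with an explicit direction $d^k$, an $\ell_1$ merit function and a second order correction. They state that it converges superlinearly if $\mu_k=o(\|d^k\|)$. However, their algorithm halves $\mu_k$ once per iteration, unless $d^k=0$. The hypothesis then reads $2^{-k}=o(\|d^k\|)$, whereas the steps of a superlinearly convergent sequence are $o(2^{-k})$. So $\mu_k$ has to fall faster, and it is natural to ask how fast it may fall.

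The correction, also used in [4], guards against the Maratos effect [9], that is, the rejection of unit steps near a solution. Known remedies include corrections [10], nonmonotone tests [3, 11] and, recently, a test using second derivatives of the constraints [1]. Yuan [14] showed that the effect can make a trust region method converge only linearly. For line search methods, the classical example exhibits points where the unit step is rejected, but in the run reported in [1, Section 2] unit steps return after several iterations.

In this paper, we delete the correction and take $\mu_k=\theta r_k^\gamma$ near the solution, where $r_k$ is a KKT residual. The choice $\gamma=2$ is suggested by smoothing Newton methods [12]. Under the assumptions listed in the abstract, we prove the following.

1. For $1<\gamma<2$, the change of $\mu_k$ removes the Maratos effect by itself. No additional function evaluation is needed (Theorem 4.1).
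2. For $\gamma\ge2$, and more generally for every continuous rule with $\mu_k\le\theta r_k^2$, some run converges only linearly (Theorem 5.1).
3. For $\gamma=2$ without slack variables, there are two-variable problems on which the rate is arbitrarily slow. The bad starting points form an open set containing every feasible point near the solution, other than the solution itself. An exact line search does not help (Theorem 5.2).
4. On these problems and starting points, the number of damped steps has exact order $1/(2-\gamma)$ as $\gamma\uparrow2$ (Theorem 5.3).

The third statement is the main result. In the first, infeasibility makes room for the unit step, an idea that also underlies [3, 11]; here the smoothing supplies the infeasibility. Exponents below two also occur in the barrier updates of [7], for a different acceptance test.

## 2. Preliminaries, Reformulations and Algorithm

Let $\varphi(a,b,\mu)=a+b-\sqrt{a^2+b^2+2\mu}$, and let $\Phi(y,w,\mu)$ have the components $\varphi(y_i,w_i,\mu)$. The smoothed problem is

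$$\min f(z)\quad\text{s.t.}\quad H(z,\mu)=0, \tag{2.1}$$

in one of two forms:

$$\text{(I)}\quad z=(x,y,w),\qquad H(z,\mu)=\big(F(x,y)-w,\ \Phi(y,w,\mu)\big);$$

$$\text{(II)}\quad z=(x,y),\qquad H(z,\mu)=\Phi(y,F(x,y),\mu).$$

Form (I) is that of [15]. Form (II) is of the type used in [6], and in it $w$ abbreviates $F(x,y)$. Our statements apply to both forms unless one is named. We always assume:

**H 2.1.** $f$ and $F$ are of class $C^2$.

**H 2.2.** The matrices $B_k$ below are symmetric, with eigenvalues in a fixed interval $[a_1,b_1]\subset(0,\infty)$.

Put $g=\nabla f$, and let the columns of $A(z,\mu)$ be the $z$-gradients of the components of $H$. Call $z$ *regular* if $(y_i,w_i)\ne(0,0)$ for all $i$ and $A(z,0)$ has full column rank. If $z$ is regular, $H$ is $C^2$ near $(z,0)$ jointly in both arguments. Let $P(z)$ be the orthogonal projector onto the null space of $A(z,0)^\top$, and put

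$$R(z)=\big(P(z)g(z),\ H(z,0)\big),\qquad r(z)=\|R(z)\|.$$

The map $R$ is $C^1$ on the set of regular points. Its zeros are the regular KKT points of (2.1) with $\mu=0$, which are stationary for (1.1). At nonregular points we set $r=+\infty$.

The merit function is $G_c(z,\mu)=f(z)+c\|H(z,\mu)\|_1$. We write

$$\psi_k(\sigma)=G_{c_k}(z^k+\sigma d^k,\mu_k),$$

and $\psi_k'$ denotes its right derivative.

**Algorithm B:**

**Step 1.** Choose $z^1$, $B_1$, $\alpha\in(0,\frac12)$, $\gamma>1$ and $\theta,c_0,\bar\mu_1>0$. Set $k=1$.

**Step 2.** Let $r_k=r(z^k)$. If $r_k=0$, stop. Otherwise set $\mu_k=\min\{\bar\mu_k,\theta r_k^\gamma\}$.

**Step 3.** With $A_k=A(z^k,\mu_k)$ and $H_k=H(z^k,\mu_k)$, compute

$$v^k=(A_k^\top B_kA_k)^{-1}\big(H_k-A_k^\top B_kg(z^k)\big),\qquad d^k=-B_k\big(g(z^k)+A_kv^k\big).$$

**Step 4.** If $c_{k-1}\ge\|v^k\|_\infty+c_0$, set $c_k=c_{k-1}$. Otherwise set $c_k=\|v^k\|_\infty+2c_0$.

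**Step 5.** Let $\lambda_k$ be the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ with

$$\psi_k(\lambda)\le\psi_k(0)+\alpha\lambda\psi_k'(0). \tag{2.2}$$

**Step 6.** Set $z^{k+1}=z^k+\lambda_kd^k$. Set $\bar\mu_{k+1}=\mu_k/2$ if $\|d^k\|\le\mu_k$, and $\bar\mu_{k+1}=\mu_k$ otherwise. Choose $B_{k+1}$, increase $k$ and return to Step 2.

Step 3 is formula (2.14) of [15], and Step 4 is a simplified form of its penalty update. The safeguard in Step 6 is of the kind used in [8, 13]. Step 3 gives

$$B_k^{-1}d^k+g(z^k)+A_kv^k=0,\qquad A_k^\top d^k=-H_k, \tag{2.3}$$

and therefore

$$\psi_k'(0)=g(z^k)^\top d^k-c_k\|H_k\|_1\le-\|d^k\|^2/b_1. \tag{2.4}$$

## 3. Global Convergence of Algorithm

We first check that the new rule for $\mu_k$ preserves global convergence. The argument is standard and uses the following assumption.

**H 3.1.** The sequence $\{z^k\}$ is infinite and bounded, its accumulation points are regular, and the eigenvalues of $A_k^\top A_k$ are bounded away from zero.

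**Theorem 3.1.** *Under* H 3.1, *$d^k\to0$, $\mu_k\to0$, and $r$ vanishes at every accumulation point of $\{z^k\}$.*

**Proof.** The vectors $v^k$ and $d^k$ are bounded. Each change of $c_k$ raises it by at least $c_0$, so $c_k=c$ for large $k$.

Since the accumulation points are regular, for large $k$ the second derivatives of $H(\cdot,\mu_k)$ are uniformly bounded on a ball of fixed radius $\delta$ about $z^k$. Hence

$$\psi_k(\sigma)\le\psi_k(0)+\sigma\psi_k'(0)+C\sigma^2\|d^k\|^2$$

whenever $\sigma\le1$ and $\sigma\|d^k\|\le\delta$. By (2.4), $\lambda_k\ge\underline\lambda>0$.

For $\mu\ge\mu'\ge0$ we have $|\varphi(a,b,\mu)-\varphi(a,b,\mu')|\le\sqrt{2\mu}-\sqrt{2\mu'}$. As $\mu_k$ is nonincreasing, the bounded sequence $G_c(z^k,\mu_k)+cm\sqrt{2\mu_k}$ eventually decreases by at least $\alpha\underline\lambda\|d^k\|^2/b_1$ at each iteration. Thus $d^k\to0$, and Step 6 forces $\mu_k\to0$. The last claim follows by taking limits in (2.3). ∎

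## 4. Superlinear Convergence

In this section, we show that the correction is unnecessary when $\gamma<2$. Let $z^*$ be a regular point with $r(z^*)=0$ and multiplier $v^*$. Write

$$L(z,\mu)=f(z)+v^{*\top}H(z,\mu),\qquad W=\nabla^2_{zz}L(z^*,0),$$

$$A_*=A(z^*,0),\qquad P_*=P(z^*),\qquad e^k=z^k-z^*.$$

**H 4.1.** $W$ is positive definite on the null space of $A_*^\top$.

**H 4.2.** $z^*$ is an accumulation point of $\{z^k\}$, and $\|P_*(B_k^{-1}-W)d^k\|=o(\|d^k\|)$.

The latter is the condition of Boggs, Tolle and Wang [2], which is also used in [15]. From now on H 4.1 is always assumed. With $0/0=0$, put

$$\varepsilon_k=\max\Big\{\|e^k\|,\ \frac{\|P_*(B_k^{-1}-W)d^k\|}{\|d^k\|}\Big\}.$$

In the local estimates, $o(1)$ denotes a quantity bounded by a function of $\varepsilon_k$ that tends to zero with $\varepsilon_k$. This function may depend on the problem and the parameters. It does not depend on $k$, on $c_k$, on $\sigma\in[0,1]$ or on the run.

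We split the merit function as

$$\psi_k(\sigma)=\ell_k(\sigma)+N_k\big(H(z^k+\sigma d^k,\mu_k)\big),$$

where $\ell_k(\sigma)=L(z^k+\sigma d^k,\mu_k)$ and $N_k(\xi)=c_k\|\xi\|_1-v^{*\top}\xi$. Then $\psi_k'(0)=\ell_k'(0)-N_k(H_k)$. So $\sigma$ satisfies (2.2) exactly when

$$\ell_k(\sigma)-\ell_k(0)-\alpha\sigma\ell_k'(0)+N_k\big(H(z^k+\sigma d^k,\mu_k)\big)-(1-\alpha\sigma)N_k(H_k)\le0. \tag{4.1}$$

**Lemma 4.1.** *If $\varepsilon_k$ is small, then $r_k/\|e^k\|$ lies between two positive constants, and:*

(i) *$d^k=-e^k+o(r_k)$ and $v^k=v^*+o(1)$.*

(ii) *Both $r(z^k+\sigma d^k)/r_k$ and $\|e^k+\sigma d^k\|/\|e^k\|$ have the form $1-\sigma(1+o(1))$.*

(iii) *$\ell_k'(\sigma)=-(1-\sigma)(e^k)^\top We^k+o(r_k^2)$.*

(iv) *$\bar\mu_{k+1}=\mu_k$. If $\mu_k=\theta r_k^\gamma$, then $\mu_{k+1}=\theta r_{k+1}^\gamma$, whatever step $\lambda_k\in(0,1]$ is taken.*

**Proof.** We have $P(z)g(z)=P(z)\nabla_zL(z,0)$ and $\nabla_zL(z^*,0)=0$. Hence $J=R'(z^*)$ is given by $Jd=(P_*Wd,A_*^\top d)$, and it is injective by H 4.1. Therefore $r_k$ and $\|e^k\|$ are comparable, $\mu_k=o(r_k)$, and

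$$R(z^k)=Je^k+o(r_k). \tag{4.2}$$

Next, $A_k=A(z^k,0)+O(\mu_k)$, $H_k=H(z^k,0)+O(\mu_k)$, and $v^k$ is bounded. Applying $P(z^k)$ to the first equation of (2.3), we get

$$R(z^k)=-\big(P(z^k)B_k^{-1}d^k,\ A_k^\top d^k\big)+O(\mu_k)=-Jd^k+o(\|d^k\|)+O(\mu_k). \tag{4.3}$$

Comparison with (4.2) gives $d^k=-e^k+o(r_k)$. Also,

$$A_k(v^k-v^*)=-B_k^{-1}d^k-\nabla_zL(z^k,\mu_k)=O(r_k),$$

which completes (i).

Part (ii) follows from (i) and

$$R(z^k+\sigma d^k)=R(z^k)+\sigma\big(Jd^k+o(r_k)\big)=(1-\sigma)R(z^k)+\sigma\,o(r_k).$$

Part (iii) follows from (i) and $\nabla_zL(z^k+\sigma d^k,\mu_k)=W(e^k+\sigma d^k)+o(r_k)$. Finally, $\|d^k\|>\mu_k$ by (i) and $r_{k+1}<r_k$ by (ii), which gives (iv). ∎

Parts (i)–(iii) concern a single triple $(z^k,\mu_k,B_k)$ and use only the bound $0\le\mu_k\le\theta r_k^\gamma$. In particular, the estimates are uniform for $\gamma\ge3/2$.

**Lemma 4.2.** *There is a constant $C_1$, independent of $\theta$, $\gamma$ and $c_k$, such that if $\varepsilon_k$ is small and $\lambda_k<1$, then*

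$$r_k^2/c_k+\|H_k\|\le C_1\lambda_kr_k^2.$$

**Proof.** By Step 4 and Lemma 4.1(i), $c_k\ge\|v^*\|_\infty+c_0/2$. So the sublinear function $N_k(\xi)$ lies between two fixed positive multiples of $c_k\|\xi\|$. By (2.3),

$$H(z^k+\sigma d^k,\mu_k)=(1-\sigma)H_k+O(\sigma^2r_k^2). \tag{4.4}$$

The step $\sigma=2\lambda_k$ violates (4.1). Inserting (4.4) and Lemma 4.1(iii), and dividing by $\sigma$, we obtain

$$\Big(1-\alpha-\frac\sigma2\Big)(e^k)^\top We^k+(1-\alpha)N_k(H_k)\le O(c_k\sigma r_k^2)+o(r_k^2).$$

Since $A_*^\top e^k=H_k+o(r_k)$, H 4.1 gives $(e^k)^\top We^k\ge ar_k^2-C\|H_k\|^2$ with constants $a,C>0$. Moreover, $1-\alpha-\sigma/2\ge\frac12-\alpha>0$ and $\|H_k\|^2=o(1)N_k(H_k)$. Hence $r_k^2+c_k\|H_k\|=O(c_k\sigma r_k^2)$. ∎

**Lemma 4.3.** *There is a constant $C_2$, independent of $\theta$, $\gamma$ and the $c_k$, such that if $\varepsilon_k,\varepsilon_{k+1}$ are small and $\mu_k=\theta r_k^\gamma\ge C_2r_k^2$, then*

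$$\lambda_{k+1}\ge\min\{1,2\lambda_k\}.$$

**Proof.** Either $\lambda_k=1$ or Lemma 4.2 applies. In both cases (4.4) gives $\|H(z^{k+1},\mu_k)\|\le C_3\lambda_kr_k^2$.

By Lemma 4.1(ii) and (iv), $\mu_k-\mu_{k+1}\ge\lambda_k\mu_k/2$. Near $(z^*,0)$ we have $\partial\varphi/\partial\mu=-(y_i^2+w_i^2+2\mu)^{-1/2}\le-2a$ for some $a>0$. With $C_2=(2C_1+C_3)/a$, it follows that

$$\|H_{k+1}\|\ge\lambda_k(a\mu_k-C_3r_k^2)\ge2C_1\lambda_kr_{k+1}^2.$$

If $\lambda_{k+1}<1$, Lemma 4.2 now yields $\lambda_{k+1}\ge2\lambda_k$. ∎

**Theorem 4.1.** *Suppose that* H 2.1–H 4.2 *hold and $1<\gamma<2$. Then $z^k\to z^*$, $\lambda_k=1$ for large $k$, and*

$$\|e^{k+1}\|=o(\|e^k\|),\qquad \liminf_{k\to\infty}\frac{\|e^{k+1}\|}{\|e^k\|^\gamma}>0.$$

*If, in addition, $f$ and $F$ have locally Lipschitz second derivatives and $\|P_*(B_k^{-1}-W)d^k\|=O(\|d^k\|^2)$, then $\|e^{k+1}\|=O(\|e^k\|^\gamma)$.*

**Proof.** The point $z^*$ is an isolated zero of $r$. By Theorem 3.1 it is an isolated accumulation point and $z^{k+1}-z^k\to0$. So $z^k\to z^*$ and $\varepsilon_k\to0$.

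For large $k$ we have $\bar\mu_{k+1}=\mu_k$. Since $0<\mu_k\to0$, the equality $\mu_k=\theta r_k^\gamma$ holds infinitely often, and hence for all large $k$ by Lemma 4.1(iv). As $\mu_k/r_k^2\to\infty$, Lemma 4.3 gives $\lambda_k=1$ eventually. Lemma 4.1(i) then gives superlinear convergence.

By (4.4), $r_{k+1}\ge\|H(z^{k+1},0)\|\ge2a\mu_k-O(r_k^2)$, which is the lower bound. Under the additional assumptions, the $o$-terms in (4.2) and (4.3) are $O(r_k^2)$, so $\|e^{k+1}\|=O(r_k^2+\mu_k)$. ∎

The neighborhood required in Lemma 4.3 does not shrink when $c_k$ grows. If the lemma applies from iteration $j$ on, then by Lemma 4.2 at most $\max\{0,\lceil\log_2(C_1c_j)\rceil\}$ further steps are damped.

## 5. Lower Bounds for the Rate of Convergence

In this section, we show that Theorem 4.1 does not extend to $\gamma\ge2$. Our model problem, with parameters $y^*,q>0$, is

$$\min\ \tfrac12\big(x^2+(y-y^*)^2\big)\quad\text{s.t.}\quad0\le y-y^*-qx^2\perp y\ge0. \tag{5.1}$$

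Its feasible set is the parabola $y=y^*+qx^2$, all of whose points are regular. The only stationary point is $(0,y^*)$. There $v^*=0$, H 4.1 holds, and $P_*$ is the projector onto the $x$-axis. In both forms $P_*(I-W)=0$, and in form (II) $W=I$.

**Theorem 5.1.** *Take* (5.1) *with $y^*=1$, $q\ge(6\theta+4+1/c_0)/\alpha$ and $B_k=I$. Let $\mu_k$ be given by any rule that, in a fixed punctured neighborhood of $z^*$, is continuous in $(z^1,\dots,z^k)$ and satisfies $0<\mu_k\le\theta r_k^2$. Then there are starting points arbitrarily near $z^*$ for which $\lambda_k=\frac12$ for all $k$ and $\|e^{k+1}\|/\|e^k\|\to\frac12$.*

*Consequently, for $\gamma>1$, Algorithm B converges superlinearly on all runs satisfying* H 2.1–H 4.2 *if and only if $\gamma<2$.*

**Proof.** Put $Q=(q,0)^\top$ in form (I) and $Q=q$ in form (II). Let

$$D=\{\xi:\|\xi-Q\|_1\le2\theta+1\}.$$

The map $z\mapsto(x,H(z,0))$ is a local diffeomorphism at $z^*$. For small $x>0$ and $\xi\in D$, let $z=z(x,\xi)$ be the point with first coordinate $x$ and $H(z,0)=x^2\xi$. Then $z-z^*=xu+O(x^2)$, where $u$ is the first unit vector, and $r(z)=x(1+o(1))$.

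Let $0<\mu\le\theta r(z)^2$, and let $d=-xu+o(x)$ be the corresponding direction. Put $\zeta=-\mu\,\partial_\mu H(z^*,0)/x^2$, so that $\|\zeta\|_1\le\theta+o(1)$. Taylor expansion gives

$$H(z+\sigma d,\mu)=x^2\big[(1-\sigma)(\xi-\zeta)-\sigma^2Q+o(1)\big], \tag{5.2}$$

and replacing $\mu$ by $0$ on the left adds $x^2(\zeta+o(1))$. The coordinates $(x_+,\xi_+)$ of $z+\frac12d$ therefore satisfy

$$x_+=(\tfrac12+o(1))x,\qquad \xi_+-Q=2(\xi-Q)+E,$$

where $E=2\zeta+o(1)$. Thus $\|E\|_1\le2\theta+1$ for small $x$.

Fix a small $x_1>0$. Given $(\xi_k)\in D^{\mathbb N}$, define recursively $z^k=z(x_k,\xi_k)$, then $\mu_k$ by the rule, and then $x_{k+1}$ and $E_k$ as above. The formula

$$\xi_k'=Q+\tfrac12(\xi_{k+1}-Q-E_k)$$

maps the compact convex set $D^{\mathbb N}$ into itself, continuously in the product topology. By the Schauder–Tychonoff theorem it has a fixed point. For this fixed point, $z^{k+1}=z^k+\frac12d^k$ for every $k$.

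It remains to check the line search. By (5.2) and Lemma 4.1(iii), the left side of (4.1), divided by $x_k^2$, equals

$$-\sigma\Big(1-\alpha-\frac\sigma2\Big)+o(1)+c_k\Big[\|(1-\sigma)(\xi-\zeta)-\sigma^2Q\|_1-(1-\alpha\sigma)\|\xi-\zeta\|_1+o(1)\Big].$$

Here $\|\xi-\zeta-Q\|_1\le K:=3\theta+2$ and $\alpha q\ge2K+1/c_0$. At $\sigma=1$ the bracket is at least $\alpha q-K-o(1)\ge1/c_0$, so the unit step is rejected. At $\sigma=\frac12$ it is at most $-q/2+5K/4+o(1)<0$, so the half step is accepted.

When $\gamma\ge2$, Lemma 4.1(iv) shows that Algorithm B started near $z^*$ follows such a rule. Together with Theorem 4.1, this gives the last assertion. ∎

The starting points just constructed are special. We now show that at $\gamma=2$ the failure can be stable and much slower. The mechanism is that a step of length $\lambda$ lowers $H$ by a multiple of $\lambda^2r_k^2$ through curvature, while the ensuing decrease of $\mu$ raises $H$ by a multiple of $\theta\lambda r_k^2$. The two changes balance at a small $\lambda$ that does not depend on $r_k$.

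Fix $\beta\in(0,1)$. Call $\lambda_k\in(0,1]$ *admissible* if both of the following hold:

(L1) $\lambda_k$ satisfies (2.2), or it minimizes $\psi_k$ on $[0,1]$.

(L2) $\lambda_k=1$, or $\psi_k'(\sigma)\ge(1-\beta)\psi_k'(0)$ for some $\sigma\in[0,\lambda_k/\beta]$.

Exact minimizers are admissible for every $\beta$, and Wolfe steps in $(0,1]$ with curvature parameter $1-\beta$ are admissible. Backtracking by a factor $\tau$ is admissible with $\beta=\min\{\tau,\frac12\}$. Indeed, rejection of $\lambda_k/\tau$ implies $\psi_k'(\sigma)>\alpha\psi_k'(0)$ for some $\sigma\le\lambda_k/\tau$. Thus Step 5 corresponds to $\beta=\frac12$.

**H 5.1.** Form (II) is used, $n=m=1$, and $y^*>0=F(z^*)$. For a unit vector $u\perp\nabla F(z^*)$, the numbers

$$b=u^\top Wu,\qquad q=-\tfrac12u^\top\nabla^2F(z^*)u,\qquad\eta=\frac{\theta b^2}{qy^*}$$

satisfy

$$q>0,\qquad\eta\le\frac{\beta^2}{600},\qquad c_0\ge\max\Big\{2|v^*|,\ \frac{16y^*}{\alpha\theta b}\Big\}.$$

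Under this assumption, define

$$t_k=\frac{r_k}{b},\qquad s_k=\frac{H_k}{qt_k^2},\qquad S_-=\Big(1+\frac\alpha4\Big)\eta,\qquad S_+=\frac{100\eta^2}{\beta^2}\le\frac\eta6.$$

**Lemma 5.1.** *Under* H 5.1 *there is $\bar\varepsilon>0$ with the following property. Suppose that*

$$\varepsilon_k\le\bar\varepsilon,\qquad 2-\bar\varepsilon\le\gamma\le2,\qquad \mu_k=\theta r_k^\gamma,\qquad 1\le r_k^{\gamma-2}\le2.$$

*If $s_k\in[-S_-,S_+]$ and $\lambda_k$ is admissible, then*

$$\lambda_k\le30\eta/\beta\qquad\text{and}\qquad s_{k+1}\in[-S_-,S_+].$$

**Proof.** Here $o(1)$ tends to zero with $\bar\varepsilon$. We drop the index $k$ from $s,t,\lambda,c,\ell,\psi$.

Since $H(z^k,0)=O(r_k^2)$, we have $A_*^\top e^k=O(r_k^2)$. Together with $Ju=(bu,0)$ and (4.2), this gives $e^k=\pm tu+o(t)$. The identity

$$H(z,0)=F-\frac{F^2}{y+\sqrt{y^2+F^2}}$$

shows that $u^\top\nabla_{zz}^2H(z^*,0)u=-2q$.

Put $h(\sigma)=H(z^k+\sigma d^k,\mu_k)/(qt^2)$. Then $h(0)=s$, $h'(0)=-s$ and $h''=-2+o(1)$. With Lemma 4.1(iii), we obtain

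$$h(\sigma)=(1-\sigma)s-(1+o(1))\sigma^2,\qquad \ell'(\sigma)=-(1-\sigma+o(1))bt^2. \tag{5.3}$$

We may assume that the factor $1+o(1)$ lies in $[0.9,1.1]$, that $\ell'(0)<0$, and that $|\ell'|\le2bt^2$.

The function $N_k(\xi)$ equals $(c-v^*)\xi$ for $\xi\ge0$ and $(c+v^*)|\xi|$ for $\xi\le0$. Since $c\ge c_0$, H 5.1 gives

$$0<c-v^*\le3(c+v^*),\qquad \frac{2b}{q(c+v^*)}\le\frac{\alpha\eta}4. \tag{5.4}$$

*The step length.* We claim that

$$\lambda\le\frac{30\eta}\beta,\qquad h(\lambda)\ge-(1-\alpha\lambda)S_--\frac{\alpha\eta\lambda}4. \tag{5.5}$$

**Case 1.** Let $s\le0$, so that $h<0$ on $(0,1]$. If $\lambda$ satisfies (2.2), then (4.1) and (5.4) give

$$|h(\lambda)|\le(1-\alpha\lambda)|s|+\alpha\eta\lambda/4. \tag{5.6}$$

If instead $\lambda$ is a minimizer, then $\psi'(\lambda)\le0$, so $-h'(\lambda)\le\alpha\eta/4$. This means $\lambda\le(\frac12+o(1))(|s|+\alpha\eta/4)$. Inserting this into (5.3) and using $\alpha<\frac12$, we obtain (5.6) again.

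Now (5.3) and (5.6) give $0.9\lambda\le|s|+\eta/8\le1.25\eta$. Thus (5.5) holds.

**Case 2.** Let $0<s\le S_+$. From $\psi(\lambda)\le\psi(0)$ and (5.4) we get

$$h(\lambda)\ge-3S_+-\alpha\eta\lambda/4.$$

This implies the second part of (5.5), because $3S_+\le\eta/2\le(1-\alpha\lambda)S_-$. With (5.3) it also gives $0.9\lambda^2\le4S_++\eta\lambda/8$, whence $\lambda\le3\sqrt{S_+}=30\eta/\beta$.

*The change of $\mu$.* Put $\rho=r_{k+1}/r_k=1-(1+o(1))\lambda$. Since $\lambda\le1/20$, we have $0<\rho<1$. By Lemma 4.1(iv) and $\partial_\mu H(z^*,0)=-1/y^*$,

$$\rho^2s_{k+1}=h(\lambda)+p,\qquad p=(1+o(1))\,\eta\, r_k^{\gamma-2}(1-\rho^\gamma).$$

From $\frac\gamma2(1-\rho^2)\le1-\rho^\gamma\le1-\rho^2\le(2+o(1))\lambda$, it follows that

$$(1-o(1))\eta(1-\rho^2)\le p\le5\eta\lambda,\qquad \rho^2\ge1-3\lambda. \tag{5.7}$$

*The lower end of the interval.* By (5.5) and (5.7),

$$\begin{aligned}\rho^2(s_{k+1}+S_-)&\ge\alpha\lambda S_--\frac{\alpha\eta\lambda}4-\big(S_--\eta+o(1)\big)(1-\rho^2)\\&\ge\lambda\Big(\alpha\eta-\frac{\alpha\eta}4-\frac{\alpha\eta}2-o(1)\Big)>0.\end{aligned}$$

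*The upper end of the interval.* It suffices to prove $h(\lambda)+p\le(1-3\lambda)S_+$. If $\lambda\ge6\eta$, then

$$h(\lambda)+p\le(1-\lambda)S_+-0.9\lambda^2+5\eta\lambda\le(1-\lambda)S_+-0.4\eta\lambda\le(1-3\lambda)S_+.$$

Now let $\lambda<6\eta$. We show that $s\le0.4S_+$, and for this we may assume $s>0$. The number $\sigma$ in (L2) satisfies $\sigma\le6\eta/\beta\le\beta/100$. If $h(\sigma)>0$, then

$$\psi'(\sigma)=\ell'(\sigma)+(c-v^*)qt^2h'(\sigma).$$

Here $h'(\sigma)\le h'(0)<0$, and $\ell'(\sigma)<(1-\beta)\ell'(0)$ by (5.3). Hence $\psi'(\sigma)<(1-\beta)\psi'(0)$, contrary to (L2). So $h(\sigma)\le0$, and (5.3) gives

$$s\le\frac{1.1\sigma^2}{0.99}\le\frac{40\eta^2}{\beta^2}=0.4S_+.$$

Therefore $h(\lambda)+p\le0.4S_++30\eta^2\le0.7S_+\le(1-3\lambda)S_+$. ∎

**Theorem 5.2.** *Let* H 5.1 *hold and $\gamma=2$. There exist $\bar\varepsilon>0$ and an open set $U$, containing all feasible points $z\ne z^*$ near $z^*$, with the following property. Suppose that $z^1\in U$, that the steps are chosen by any admissible rule, and that $\|P_*(B_k^{-1}-W)d^k\|\le\bar\varepsilon\|d^k\|$ for all $k$. Then, for all $k$,*

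$$\lambda_k\le\frac{30\eta}\beta,\qquad\|z^{k+1}-z^*\|\ge\Big(1-\frac{33\eta}\beta\Big)\|z^k-z^*\|.$$

*If the steps are those of Step 5, then moreover $z^k\to z^*$.*

**Proof.** Take $\bar\varepsilon$ small enough for Lemma 5.1, and for Lemmas 4.1–4.3 uniformly in $\gamma\in[\frac32,2]$. Require also that $r\le1$ and $\theta r^{3/2}\le\bar\mu_1$ within distance $\bar\varepsilon$ of $z^*$, and that the factors $1+o(1)$ in Lemma 4.1(ii) lie in $[0.9,1.1]$. Put

$$U=\Big\{z:\ 0<\|z-z^*\|<\bar\varepsilon,\quad -S_-<\frac{b^2H(z,\theta r(z)^2)}{q\,r(z)^2}<S_+\Big\}.$$

This set is open. At feasible points $H(z,0)=0$, so the quotient tends to $-\eta\in(-S_-,S_+)$ as such points approach $z^*$.

For $z^1\in U$ we have $\mu_1=\theta r_1^2$. By Lemma 4.1, $\|e^k\|$ decreases and $\mu_k=\theta r_k^2$ for all $k$. So Lemma 5.1 applies inductively, and Lemma 4.1(ii) gives the bound on the errors.

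Finally, $v^k$ and hence $c_k$ are bounded. For Step 5, Lemma 4.2 then bounds $\lambda_k$ away from zero, so $z^k\to z^*$. ∎

**Corollary 5.1.** *Let $\gamma=2$, and let $\theta$, $c_0$, $\alpha$, $\beta$ and $\nu\in(0,1)$ be arbitrary. There is a problem* (5.1), *in form* (II) *with $B_k=I=W^{-1}$, on which every run from $U$ with admissible steps satisfies $\|z^{k+1}-z^*\|\ge\nu\|z^k-z^*\|$ for all $k$.*

**Proof.** Here $b=1$ and $v^*=0$. Take $y^*=\alpha\theta c_0/16$. Then $\eta=16/(\alpha c_0q)$ tends to zero as $q\to\infty$, and Theorem 5.2 applies for large $q$. ∎

Theorem 4.1 gives every order $\gamma<2$ when the matrices $B_k$ are accurate enough. The last result determines the cost of approaching order two.

**Theorem 5.3.** *Let* H 5.1 *hold with $\beta=\frac12$, let the matrices $B_k$ be as in Theorem 5.2, and fix $z^1\in U$. For all $\gamma<2$ sufficiently close to $2$, the number $M(\gamma)$ of iterations of Algorithm B with $\lambda_k<1$ satisfies*

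$$\Big\lfloor\frac1{200\,\eta\,(2-\gamma)}\Big\rfloor\le M(\gamma)\le\frac C{2-\gamma},$$

*where $C$ does not depend on $\gamma$.*

**Proof.** For $\gamma$ near $2$, continuity gives $s_1\in(-S_-,S_+)$ and $r_1^{\gamma-2}\le1.4$. As long as Lemma 5.1 applies, we have $\lambda_k\le60\eta<1$ and

$$r_{k+1}\ge(1-66\eta)r_k\ge\exp(-70\eta)\,r_k.$$

For $k\le1/(200\eta(2-\gamma))$, induction therefore gives $r_k^{\gamma-2}\le1.4\exp(0.35)<2$, so the lemma continues to apply. This proves the lower bound.

The $c_k$ are bounded independently of $\gamma$. By Lemmas 4.1 and 4.2, $\lambda_k\ge\underline\lambda$ and $r_{k+1}\le(1-\underline\lambda/2)r_k$, where $\underline\lambda>0$ is independent of $\gamma$. Thus $\theta r_k^{\gamma-2}\ge C_2$ after $O(1/(2-\gamma))$ iterations. By Lemma 4.3, at most $\lceil\log_2(1/\underline\lambda)\rceil$ later steps are damped. ∎

**Remark.** Some upper bound on $\theta$ is needed in H 5.1. On a fixed problem, Lemma 4.3 gives eventual unit steps for $\gamma=2$ whenever $\theta\ge C_2$. Theorems 5.2 and 5.3 are proved only for form (II), where the curvature of $F$ and the change of $\mu$ act on the same component of $H$. For form (I), our lower bound is Theorem 5.1. All of these results concern the algorithm without the correction of [15].
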